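# A quadratic algorithm and a conditional near-quadratic lower bound for lot-sizing with learning effects in set-ups

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the economic lot-sizing problem with $T$ periods in which the cost of a set-up depends on the number of earlier set-ups. We first solve the general model of Van Hoesel, Wagelmans and Moerman in $O(T^2)$ time, also when there are speculative motives to hold inventory. We then ask whether quadratic time can be avoided in the model of Chand and Sethi, where the total set-up cost is a concave function of the number of set-ups and an instance consists of only $O(T)$ numbers. We prove that an $O(T^{2-\varepsilon})$ algorithm for this model, with time-varying demands and holding costs and polynomially bounded integer data, would decide satisfiability of Boolean formulas with $n$ variables and size $2^{o(n)}$ in $2^{(1-\varepsilon/2)n+o(n)}$ time. Finally, we show unconditionally that an algorithm which treats the lot costs as an arbitrary Monge array must evaluate $\Omega(T^2)$ of them.

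**Keywords:** Dynamic programming; Computational complexity; Lot-sizing; Learning effects

## 1. Introduction

Many lot-sizing recursions can be evaluated without inspecting all arcs of their networks. The best known example is the problem of Wagner and Whitin [20]. It is solvable in $O(T\log T)$ time, and in $O(T)$ time if there are no speculative motives to hold inventory (Aggarwal and Park [3], Federgruen and Tzur [11], Wagelmans et al. [19]). Van Hoesel, Wagelmans and Moerman [18] obtained the same bounds for the models with backlogging and with start-up costs.

One extension in [18] stands apart: the model with learning effects in set-ups. Chand and Sethi [8] introduced it with a total set-up cost that is concave in the number of set-ups, and gave an $O(T^3)$ algorithm. Malik and Wang [13] and Van Hoesel and Wagelmans [17] reduced this to $O(T^2)$; see also Tzur [16]. In [18] the set-up costs may depend on both the period and the number of earlier set-ups, and the bounds are $O(T^2\log T)$ in general and $O(T^2)$ without speculative motives. The latter bound cannot be improved, since that model has quadratically many cost coefficients.

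This argument says nothing about the original model, whose input has linear size. There are reasons to expect a much faster algorithm for it. An optimal schedule for one stationary set-up cost takes linear time, and Chi and Lian [10] recently showed that an optimal schedule with one prescribed number of set-ups takes $O(T\log T)$ time. We therefore ask whether the quadratic bound is caused by the size of the input or by the learning effect itself. We have not found this question in the literature.

We make three contributions. First, after stating the models in Section 2, we remove the logarithm from the general bound of [18] in Section 3.

Second, and mainly, we give evidence in Sections 4 and 5 that the exponent 2 is the right one already for the model of Chand and Sethi, when demands and holding costs may vary over time. An $O(T^{2-\varepsilon})$ algorithm for polynomially bounded integer data would give an exponential improvement over exhaustive search for the satisfiability of Boolean formulas of size $2^{o(n)}$. We know of no such improvement. Abboud et al. [2] drew the same consequence from a strongly subquadratic algorithm for edit distance, and showed that it would imply new lower bounds on formula size. We use formulas because the more customary 3SUM and strong exponential time hypotheses have been refuted (see [5] and the overview in [7]).

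Third, Section 6 contains an unconditional bound for algorithms that use only the Monge property of the lot costs. Computing the optimal values for $1,\dots,K$ set-ups requires $\Omega(KT)$ evaluations, so the classical recursion with matrix searching (Wu [21]) is optimal in that setting. The closest bound we know is due to Axiotis and Tzamos [6]. It is of order $T^{3/2}$ and concerns one number of set-ups and all horizons.

Section 7 summarizes the results and their limits.

## 2. The models

Period $t\in\{1,\dots,T\}$ has demand $d_t>0$, unit production cost $p_t$ and unit holding cost $h_t$. We put $r_t=p_t+h_t+\dots+h_T$, and we let $D_1<\dots<D_{T+1}$ satisfy $D_{t+1}-D_t=d_t$. There are no speculative motives if $r_t$ is non-increasing.

A *schedule* is a sequence $1=t_1<\dots<t_{k+1}=T+1$. Its *lots* are the pairs $(t_i,t_{i+1})$, and in lot $(u,v)$ the demand of periods $u,\dots,v-1$ is produced in period $u$. Up to a constant, the production and holding costs of a schedule equal the sum of $r_u(D_v-D_u)$ over its lots. We consider two models.

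- **ELSL** [18]. If the $k$-th lot starts in period $t$, its set-up costs $f_t(k)$. The $r_t$ are arbitrary.
- **ELSC** [8]. A schedule with $k$ lots has total set-up cost $\mathrm{sc}(k)$, where $\mathrm{sc}$ is concave and non-decreasing. Moreover, $p_t=0$ and $h_t\ge 0$ for all $t$.

ELSC is a special case of ELSL. In Section 3 arithmetic operations and comparisons take unit time. The reductions of Sections 4 and 5 use a word RAM with words of logarithmic length.

We describe instances of ELSC geometrically. A *chain* is a sequence of points $(D_t,H_t)$, $1\le t\le T+1$, that increases strictly in both coordinates. It defines $d_t=D_{t+1}-D_t$ and $h_t=2(H_{t+1}-H_t)$. Let

$$c(u,v)=D_uH_u+D_vH_v-2H_uD_v. \tag{1}$$

A unit produced in period $u$ for period $t$ has holding cost $2(H_t-H_u)$. Hence the holding cost of a schedule is $C_0$ plus the sum of $c(u,v)$ over its lots, where

$$C_0=2\sum_{t=1}^T d_tH_t+D_1H_1-D_{T+1}H_{T+1}.$$

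If both points lie on the diagonal $D=H$, then $c(u,v)=(D_v-D_u)^2$. For $u<v<w$ we have

$$c(u,w)-c(u,v)-c(v,w)=2(H_v-H_u)(D_w-D_v). \tag{2}$$

Let $F(\lambda)$ be the minimum over all schedules of $\sum(\lambda+c(u,v))$. Up to $C_0$, this is the Wagner–Whitin optimum for the stationary set-up cost $\lambda$. If $\lambda_1,\dots,\lambda_N>0$, then the function

$$\mathrm{sc}(k)=\min_\sigma\{\lambda_\sigma k-\beta_\sigma\}$$

is concave and increasing. Exchanging the two minimizations shows that the optimal value of ELSC is then

$$C_0+\min_\sigma\{F(\lambda_\sigma)-\beta_\sigma\}. \tag{3}$$

## 3. An improved algorithm for ELSL

Let $M(t,k)$ be the optimal value for periods $1,\dots,t$ with exactly $k$ lots, where $M(0,0)=0$ and $M(t,0)=\infty$ for $t>0$. As in [18],

$$M(t,k)=\min_{k\le\tau\le t}\{M(\tau-1,k-1)+f_\tau(k)+r_\tau(D_{t+1}-D_\tau)\}. \tag{4}$$

Thus $M(t,k)$ is the value at $D_{t+1}$ of a lower envelope of lines, and there is one envelope for each $k$. The logarithm in [18] comes from locating the slope of each new line in its envelope. However, all lines created in period $t$ have the same slope $r_t$, so the searches can be combined. Searching many lists for one key is the setting of Chazelle and Guibas [9]. Here a simplified form of the interval tree of Edelsbrunner and McCreight (see [14]) suffices.

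Give the periods distinct *ranks* $1,\dots,T$ in order of non-decreasing $r_t$. Each envelope is a doubly linked list of lines in order of rank, with dummy elements of ranks $0$ and $T+1$. A *gap* is a pair of neighbours in such a list. It *contains* $x$ if their ranks satisfy $a<x<b$.

**Lemma 1.** *After $O(T^2)$ preprocessing, a collection of gaps can be stored so that adding or deleting a gap takes constant time, and the $g$ gaps containing a given rank can be listed in $O(T+g)$ time.*

**Proof.** A $j$-block is a set of the form $\{i2^{j+1},\dots,(i+1)2^{j+1}-1\}$. The *level* of $(a,b)$ is the $j$ for which $a$ and $b$ lie in different halves of one $j$-block. All levels can be tabulated in $O(T^2)$ time. A gap $(a,b)$ of level $j$ is kept in two doubly linked lists, $\mathrm{Left}(j,a)$ and $\mathrm{Right}(j,b)$, with pointers to its two entries.

Given $x$ and $j$, consider the $j$-block of $x$. If $x$ is in its left half, the gaps of level $j$ containing $x$ are exactly those in the lists $\mathrm{Left}(j,a)$ with $a<x$ in this block. Otherwise they are exactly those in the lists $\mathrm{Right}(j,b)$ with $b>x$ in this block. At most $2^j$ lists are visited on level $j$, and thus $O(T)$ lists in total. □

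Iteration $t$ of the algorithm creates an empty envelope for $k=t$ and then performs three steps.

*Step 1.* List the gaps containing the rank of $t$. There is exactly one in each envelope.

*Step 2.* For each $k\le t$ with $M(t-1,k-1)<\infty$, offer to envelope $k$ the line

$$x\mapsto M(t-1,k-1)+f_t(k)+r_t(x-D_t).$$

Its neighbours are known from Step 1. If one of them is parallel to it, discard the higher of the two (either one if they coincide). If the new line lies nowhere below the envelope of its neighbours, discard it. Otherwise insert it, and delete neighbours on either side for as long as they have become redundant.

*Step 3.* For each $k\le t$, delete the steepest line of envelope $k$ for as long as the next line exists and is at least as low at $D_{t+1}$. The value of the steepest remaining line at $D_{t+1}$ is $M(t,k)$.

**Theorem 2.** *ELSL is solvable in $O(T^2)$ time, whether or not there are speculative motives to hold inventory.*

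**Proof.** Step 2 is the usual update of a lower envelope. A line deleted in Step 3 is dominated at all later evaluation points, because these increase. Hence the algorithm evaluates (4) correctly, and the optimal value is $\min_k M(T,k)$.

Step 1 takes $O(T)$ time per iteration by Lemma 1. At most $T^2$ lines are offered, and each is deleted at most once. An insertion or deletion changes a constant number of gaps, so Steps 2 and 3 take $O(T^2)$ time overall. An optimal schedule is recovered by storing the minimizers in (4). □

## 4. A geometric reduction to ELSC

We reduce the following problem to ELSC.

**Line fitting (LF).** Given non-empty finite sets of integers $Z_0,\dots,Z_J$, with $J\ge1$, and integer slopes $\rho_1<\dots<\rho_N$, with $N\ge2$, compute $E=\min_\sigma E_\sigma$, where

$$E_\sigma=\min_{z_i\in Z_i}\ \sum_{i=0}^{J-1}(z_{i+1}-z_i-\rho_\sigma)^2 .$$

For $J=1$, deciding whether $E=0$ is the 3SUM problem, in a form close to the problem GeomBase of Gajentaan and Overmars [12].

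The idea is that a lot behaves like a spring. Each set $Z_i$ becomes a small cluster of points in the middle of the horizon. At both ends we place a part that pulls on the clusters, with a force that is selected by the set-up cost. The difficulty is to obtain $N$ different forces from about $N$ periods with small numbers, and to know the $N$ resulting costs without solving $N$ lot-sizing problems. A geometric progression achieves this.

### 4.1. The ends of the horizon

For numbers $0<\ell_0<\dots<\ell_L$, $\lambda>0$ and $x>-\ell_0$, define

$$\Phi(\lambda,x)=\min_{0\le u_1<\dots<u_k=L}\Big\{k\lambda+(\ell_{u_1}+x)^2+\sum_{i=1}^{k-1}(\ell_{u_{i+1}}-\ell_{u_i})^2\Big\}.$$

This is the cheapest way to go from $-x$ to $\ell_L$ if a step of length $a$ costs $\lambda+a^2$. All exponents written as $O(1)$ below are absolute constants.

**Lemma 3.** *For integers $N\ge2$ and $S\ge1$ there are numbers $\ell_0<\dots<\ell_L$, with $L=O(N\log N)$, and numbers $\lambda_\sigma,\kappa_\sigma,\mu_\sigma$ $(1\le\sigma\le N)$ with the following properties.*

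(i) *The $\ell_u$ and $\mu_\sigma$ lie between $S$ and $N^{O(1)}S$. The $\lambda_\sigma$ lie between $S^2$ and $N^{O(1)}S^2$, and $|\kappa_\sigma|\le N^{O(1)}S^2$.*

(ii) *Consecutive $\ell_u$ differ by at least $S/N$, and $\mu_{\sigma+1}-\mu_\sigma\ge S/N$.*

(iii) *If $|x|\le S/(2N+2)$, then $|\Phi(\lambda_\sigma,x)-\kappa_\sigma-2\mu_\sigma x-x^2|\le 1/20$.*

*All these numbers can be computed to within $2^{-B}$ in $N(B+\log(NS))^{O(1)}$ time.*

**Proof.** Let $q=1+1/N$, let $m$ be the least integer with $q^m\ge8(N+1)$, and let $L=2m+N$. Then $m=O(N\log N)$ and $q^L=N^{O(1)}$. For $0\le j<m+N$ and $\xi\in[0,1]$, let $\Psi_j(\xi)$ denote $\Phi(100q^{2j},\xi)$ for the points $q^0,\dots,q^L$. Let $\psi(\xi)$ denote $\Phi(100,\xi)$ for the points $q^0,\dots,q^m$.

*Step 1: self-similarity.* We claim that an optimal sequence for $\Psi_j(\xi)$ contains every index $u\ge j+m$ and no index $u<j$. Divide all lengths by $q^j$. The points become $q^{u-j}$, the starting point stays in $[-1,0]$, and splitting a step into parts $a$ and $b$ changes the cost by $100-2ab$.

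If an index $u$ with $j+m\le u<L$ is missing, adding it creates parts of length at least $q^{u-j}/(N+1)\ge8$. This lowers the cost.

Now suppose that the first selected point is smaller than 1, and let $b$ be the length of the step after it. The step before it is shorter than 2, so if $b<25$, removing the point lowers the cost. If $b\ge25$, add a point from $[5,10]$, which exists because $q\le2$. The two parts have lengths at least 4 and 15, and again the cost decreases. This proves the claim, and therefore

$$\Psi_j(\xi)=q^{2j}\psi(\xi q^{-j})+\tau_j,\qquad \tau_j=\sum_{u=j+m}^{L-1}\big(100q^{2j}+(q^{u+1}-q^u)^2\big). \tag{5}$$

*Step 2: avoiding breakpoints.* We have

$$\psi(\xi)-\xi^2=\min_{0\le u\le m}\{V_u+2q^u\xi\},$$

where $V_u$ is the least cost at $\xi=0$ of a sequence with first index $u$. Let $\eta=(NS)^{-e}$ for a large constant $e$. Compute approximations $Y_u$ of $q^u$ and $\xi_j$ of $q^{-j}$ to within $\eta$. The $Y_u$ increase and the $\xi_j$ decrease.

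One run of the backward lot-sizing algorithm [19] on the diagonal points $(Y_u,Y_u)$ gives the corresponding values $\hat V_u$, and $|\hat V_u-V_u|\le N^{O(1)}\eta$. For $0\le j\le m+N$, use the lower envelope of the lines $\hat V_u+2Y_u\xi$ to find the least index $u_j$ that attains the minimum at $\xi_j$.

The sequence $u_j$ is non-decreasing and lies in $\{0,\dots,m\}$. Hence there are at least $N$ indices $j<m+N$ with $u_j=u_{j+1}$. Let $j_1<\dots<j_N$ be such indices. For each such $j$, line $u_j$ is lowest on the whole interval $[\xi_{j+1},\xi_j]$. By (5), for all $\xi\in[1/q,1]$,

$$\big|\Psi_j(\xi)-\tau_j-q^{2j}\hat V_{u_j}-2q^{j+u_j}\xi-\xi^2\big|\le N^{O(1)}\eta. \tag{6}$$

*Step 3: scaling.* The interval $[1/q,1]$ has midpoint $\theta=1-1/(2N+2)$ and radius $1/(2N+2)$. Put $\ell_u=S(q^u+\theta)$ and, with $j=j_\sigma$,

$$\lambda_\sigma=100S^2q^{2j},\qquad \mu_\sigma=\ell_{j+u_j},\qquad \kappa_\sigma=S^2\big(\tau_j+q^{2j}\hat V_{u_j}+2q^{j+u_j}\theta+\theta^2\big).$$

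Then $\Phi(\lambda_\sigma,x)=S^2\Psi_j(\theta+x/S)$, so (iii) follows from (6) if $e$ is large enough. Property (ii) holds because $j+u_j$ increases strictly with $\sigma$, and (i) is immediate. The $\tau_j$ are obtained from suffix sums. Hence the computation takes $N(\log N)^{O(1)}$ arithmetic operations on numbers of $O(B+\log(NS))$ bits. □

### 4.2. The middle of the horizon

Fix an instance of LF. Let $Q$ be an integer bounding $N$, $J$ and the absolute values of all its numbers. Let $X=Q^{e'}$ for a sufficiently large constant $e'$. We write $a\lesssim b$ if $|a|\le Q^{O(1)}b$, with an exponent that does not depend on $e'$.

Apply Lemma 3 with $S=X^2$, and put $G=X^3$ and $\Gamma=(J+3)G$. Define

$$\gamma_1=0,\qquad \gamma_{a+1}=\gamma_a+(\mu_a+\mu_{a+1})(\rho_{a+1}-\rho_a),\qquad \Delta_\sigma(a)=\gamma_a-2\mu_\sigma\rho_a .$$

Then $\Delta_\sigma(a+1)-\Delta_\sigma(a)=(\mu_a+\mu_{a+1}-2\mu_\sigma)(\rho_{a+1}-\rho_a)$. By Lemma 3(ii),

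$$\Delta_\sigma(a)\ge\Delta_\sigma(\sigma)+X^2/N\qquad\text{for } a\ne\sigma. \tag{7}$$

We form clusters $0,\dots,J+2$. Each element of a cluster has a *position* $\zeta$ and a *weight* $g$.

- Cluster $0$ has, for each $a\le N$, an element with position $-\rho_a$ and weight $\gamma_a-2\rho_a^2$.
- Cluster $i+1$, for $0\le i\le J$, has an element with position $z$ for each $z\in Z_i$. Its weight is $-z^2$ if $i\in\{0,J\}$, and zero otherwise.
- Cluster $J+2$ has, for each $a\le N$, an element with position $\rho_a$ and weight $\gamma_a-2\rho_a^2$.

ELSC has no period-dependent set-up costs that could represent the weights. Instead we move the points slightly. An element of cluster $i$ becomes the point $(iG+x,\ (i+1)G+y)$, where

$$(x,y)=\Big(\zeta,\ \zeta-\frac g{2G}\Big)\ \text{ if } i\le J+1,\qquad (x,y)=\Big(\zeta+\frac g{2G},\ \zeta\Big)\ \text{ if } i=J+2 .$$

Finally, we add the *left points* $(-\ell_u,-\ell_u)$ and the *right points* $(\Gamma+\ell_u,\Gamma+\ell_u)$ for $0\le u\le L$.

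Since $g\lesssim X^2$, we have $g/G\lesssim1/X$. The positions in a cluster are distinct integers, and $\ell_0\ge X^2$. Hence, for large $e'$, the points form a chain in which consecutive points differ by at least $1/2$ in both coordinates.

**Lemma 4.** *Every schedule that attains $F(\lambda_\sigma)$ uses exactly one point of each cluster.*

**Proof.** If a cluster is missed, add one of its points. Both factors in (2) are at least $G/2$, so the saving is at least $X^6/2$, whereas $\lambda_\sigma\lesssim X^4$.

If $u<v$ are consecutive selected points of one cluster, remove $v$. The first factor in (2) is at most $2Q+1$ and the second is $\lesssim X^3$, whereas $\lambda_\sigma\ge X^4$. In both cases the cost decreases. □

**Lemma 5.** *For every $\sigma$ we have $|F(\lambda_\sigma)-\beta_\sigma-E_\sigma|\le1/5$, where*

$$\beta_\sigma=-(J+3)G^2+(J+2)\lambda_\sigma+2\kappa_\sigma+2\Delta_\sigma(\sigma)-J\rho_\sigma^2 .$$

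**Proof.** Consider a schedule with one point in each cluster. Let the point in cluster $i$ have data $x_i,y_i,\zeta_i,g_i$. Let $(-\ell,-\ell)$ be the last selected left point and $(\Gamma+\ell',\Gamma+\ell')$ the first selected right point. Expanding (1) shows that the $c$-costs of the $J+4$ lots between these two points add up to

$$-(J+3)G^2+(\ell^2+2\ell x_0)+(\ell'^2-2\ell'y_{J+2})+\sum_{i=0}^{J+2}\big(2G(x_i-y_i)+2x_iy_i\big)-2\sum_{i=0}^{J+1}y_ix_{i+1}.$$

By construction, $x_0=\zeta_0$, $y_{J+2}=\zeta_{J+2}$ and $2G(x_i-y_i)=g_i$. Replacing $x_i$ and $y_i$ by $\zeta_i$ in the products $x_iy_i$ and $y_ix_{i+1}$ causes a total error $\lesssim1/X$. The expression then becomes

$$-(J+3)G^2+(\ell+\zeta_0)^2+(\ell'-\zeta_{J+2})^2+\sum_{i=0}^{J+1}(\zeta_{i+1}-\zeta_i)^2+\sum_{i=0}^{J+2}g_i .$$

Write the positions as $-\rho_a,z_0,\dots,z_J,\rho_b$. All other lots join two diagonal points. Minimizing over the left and the right points therefore gives $\Phi(\lambda_\sigma,-\rho_a)$ and $\Phi(\lambda_\sigma,-\rho_b)$. These include the set-up costs of all lots except the $J+2$ lots between clusters.

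Now substitute Lemma 3(iii) and the weights. The terms $\rho_a^2$, $\rho_b^2$, and the terms $z_0^2$, $z_J^2$ from the two outer lots between clusters, cancel. By Lemma 4, $F(\lambda_\sigma)$ is within $1/5$ of

$$-(J+3)G^2+(J+2)\lambda_\sigma+2\kappa_\sigma+\min_{a,b,z}\Big\{\Delta_\sigma(a)+\Delta_\sigma(b)+\Big[2\rho_az_0-2\rho_bz_J+\sum_{i=0}^{J-1}(z_{i+1}-z_i)^2\Big]\Big\}.$$

The term in square brackets is $\lesssim1$. Hence (7) forces $a=b=\sigma$, and then this term equals $\sum_i(z_{i+1}-z_i-\rho_\sigma)^2-J\rho_\sigma^2$. □

**Theorem 6.** *Let an instance of LF be given, with $Q$ as above and $I=\sum_i|Z_i|$. In $(N+I)(\log Q)^{O(1)}$ time one can construct an instance of ELSC from whose optimal value $E$ follows in constant time. It has $T=O(N\log N+I)$ periods, and its demands, holding costs and values $\mathrm{sc}(k)$ are positive integers bounded by $Q^{O(1)}$.*

**Proof.** With $e'$ fixed, $T$ and all numbers above are bounded by $Q^{O(1)}$. Approximate the coordinates, the $\lambda_\sigma$ and the $\beta_\sigma$ to within $1/U$ by multiples of $1/U$, where $U=Q^{O(1)}$ is a sufficiently large integer. The points still form a chain. For every schedule and every $\sigma$, the quantity $\sum(\lambda_\sigma+c(u,v))-\beta_\sigma$ changes by at most $1/5$.

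Multiply the coordinates by $U$, and use the rounded numbers to define

$$\mathrm{sc}(k)=C_1+U^2\min_\sigma\{\lambda_\sigma k-\beta_\sigma\}.$$

Here the integer $C_1=Q^{O(1)}$ is chosen so large that $\mathrm{sc}$ is positive and remains concave with $\mathrm{sc}(0)=0$. All values $\mathrm{sc}(k)$ are read from one lower envelope of lines.

Compute $C_0$ for the final chain. By (3) and Lemma 5, the optimal value differs from $C_0+C_1+U^2E$ by at most $2U^2/5$. Since $E$ is an integer, it is found by rounding. □

## 5. Application to formula satisfiability

A *formula* of size $s$ is a binary tree of AND and OR gates whose $s$ leaves are literals. We reduce its satisfiability problem to LF, using two familiar ideas. A formula is represented by monotone paths in a grid (cf. Abboud and Bringmann [1]), and an assignment by residues modulo small primes (cf. Stockmeyer and Meyer [15]).

### 5.1. Formulas as walks

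A *board* of width $w$ and height $h$ is a set of *sites* in $\{0,\dots,w\}\times\{0,\dots,h\}$. It meets every column, and its only sites in columns $0$ and $w$ are $(0,0)$ and $(w,h)$. A *walk* goes from $(0,0)$ to $(w,h)$ through sites, with steps $(1,0)$ and $(1,1)$. Some sites carry a literal. An assignment *opens* a walk if it makes all literals on that walk true.

**Lemma 7.** *Given a formula of size $s$ and an integer $w_0\ge2$, one can construct in $(sw_0)^{O(1)}$ time a board with $h\le2s-2$ and $h\le w\le sw_0+2s^2$, in which each leaf has its own horizontal run of $w_0+1$ sites. If the literal of each leaf is placed on any one interior site of its run, then an assignment satisfies the formula if and only if it opens a walk.*

**Proof.** The board of a leaf is its run. Suppose that the two inputs of a gate have boards of dimensions $(w_1,h_1)$ and $(w_2,h_2)$. For an AND gate, identify the last site of the first board with the first site of the second.

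For an OR gate, put $a=h_1+2$, $w'=\max\{w_1,w_2\}$, $h=a+h_2$ and $w=a+w'+h_2+2$. The new board is the union of two branches.

- The lower branch follows row $0$ to $(a,0)$ and continues with a translate of the first board. It then follows row $h_1$ to $(a+w',h_1)$ and goes diagonally to $(w,h)$.
- The upper branch goes diagonally to $(a,a)$ and continues with a translate of the second board. It then follows row $h$ to $(w,h)$.

In a column $i\le a$ the branches are in rows $0$ and $i$. In columns $a,\dots,a+w'$ they are in rows at most $a-2$ and at least $a$, respectively. In a column $i\ge a+w'$ they are in rows $h-(w-i)$ and $h$. Hence no step between two of the columns $1,\dots,w-1$ changes branch, and a walk traverses exactly one of the two boards. The bounds on $h$ and $w$ follow by induction. □

### 5.2. Assignments as lines

Let the formula have $n$ variables, and put $b=\lceil2\log_2n\rceil$ and $t=\lceil n/(2b)\rceil$. For large $n$, Chebyshev's bounds give $t$ distinct primes $\pi_1,\dots,\pi_t$ between $2^b$ and $2^{b+1}$. Their product $P$ is at most $2^{(b+1)t}=2^{n/2+o(n)}$.

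Divide the variables into blocks $(j,\delta)$ of at most $b$ variables, where $1\le j\le t$ and $\delta\in\{0,1\}$. A pair of integers $(\alpha,\sigma)$ defines an assignment: block $(j,\delta)$ receives the lowest bits of $(\alpha+\delta\sigma)\bmod\pi_j$. By the Chinese remainder theorem, every assignment arises from a pair with $0\le\alpha,\sigma<P$. The useful property is that block $(j,\delta)$ can be read from the single number $\alpha+i\sigma$ whenever $i\equiv\delta\pmod{\pi_j}$.

Take the board of Lemma 7 with $w_0=2^{b+1}$. Place each literal of block $(j,\delta)$ in a column $i\equiv\delta\pmod{\pi_j}$, which is possible because its run has at least $\pi_j$ interior sites. Call a site *good for* an integer $\omega$ if it carries no literal, or if its literal is true when its block is read from $\omega\bmod\pi_j$. With $J=w$ and $R=h+2$, define

$$Z_i=\{2(R\omega+a)\ :\ 0\le\omega<(J+1)P,\ \ (i,a)\text{ is a site that is good for }\omega\}.$$

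These sets are non-empty. As slopes we take the $N=P$ numbers $2R\sigma+1$ with $0\le\sigma<P$.

**Theorem 8.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1$, and suppose that the optimal value of ELSC can be computed in $O(T^{2-\varepsilon})$ time whenever the demands, holding costs and values $\mathrm{sc}(k)$ are positive integers not exceeding $T^c$. Then satisfiability of formulas with $n$ variables and size $s$ can be decided in $2^{(1-\varepsilon/2)n+o(n)}s^{O(1)}$ time.*

**Proof.** Choose $z_i=2(R\omega_i+a_i)\in Z_i$ and a slope $\rho=2R\sigma+1$. Then

$$z_{i+1}-z_i-\rho=2\big(R(\omega_{i+1}-\omega_i-\sigma)+a_{i+1}-a_i\big)-1 .$$

This number is odd, so $E\ge J$. Since $|a_{i+1}-a_i|\le R-2$, it equals $\pm1$ if and only if $\omega_{i+1}-\omega_i=\sigma$ and $a_{i+1}-a_i\in\{0,1\}$.

Thus $E=J$ if and only if there are $\alpha$, $\sigma$ and a walk whose site in column $i$ is good for $\omega_i=\alpha+i\sigma$, with all these numbers in their stated ranges. Such a walk is opened by the assignment of $(\alpha,\sigma)$. Conversely, if $0\le\alpha,\sigma<P$, then all $\alpha+i\sigma$ are in range. By Lemma 7, $E=J$ if and only if the formula is satisfiable.

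Apply Theorem 6 with $Q=4R(J+1)P$. We obtain $T\le P(sn)^{O(1)}$, and the whole construction takes time of the same form. Because $T\ge\max\{P,J\}$, the data are bounded by $T^{O(1)}$. The assumed algorithm therefore decides satisfiability in $P^{2-\varepsilon}(sn)^{O(1)}$ time. □

The reduction is deterministic, and it applies to randomized algorithms in the same way. It also has a consequence for parametric analysis.

**Corollary 9.** *The conclusion of Theorem 8 also follows from an $O(T^{2-\varepsilon})$ algorithm for either of the following tasks, for zero production costs and polynomially bounded positive integer data.*

(a) *Compute the least holding cost of a schedule with $k$ lots, for all $k=1,\dots,T$.*

(b) *Compute the Wagner–Whitin optimum for each of $T$ given stationary set-up costs.*

**Proof.** The optimal value of ELSC follows from the output of (a) in linear time. For the instances of Theorem 6 it follows from the output of (b) by (3), since $N\le T$. □

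## 6. A lower bound for matrix searching

Suppose now that the cost $w(u,v)$ of a lot can only be obtained by evaluating it, and that all we know is the Monge condition

$$w(u,v)+w(u',v')\le w(u,v')+w(u',v),\qquad u<u'<v<v'. \tag{8}$$

The costs (1) satisfy (8). Let $W(k)$ be the least cost of a schedule with $k$ lots. Under (8), $W$ is a convex function of $k$ (see [4] or [10, Lemma 3.5]). A single value $W(k)$ takes $O(T\log T)$ time [10], and $W(1),\dots,W(K)$ together take $O(KT)$ time by matrix searching [21].

**Theorem 10.** *Consider algorithms that have access to the lot costs only by evaluation and are correct, with probability at least $2/3$, for all costs satisfying (8). In the worst case they need $\Omega(KT)$ evaluations to compute $W(1),\dots,W(K)$, for $4\le K\le T$. They need $\Omega(T^2)$ evaluations to compute $\min_k\{\mathrm{sc}(k)+W(k)\}$ for a given concave non-decreasing function $\mathrm{sc}$.*

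**Proof.** Let $T$ be large, and put $A=\min\{\lfloor K/2\rfloor-1,\lfloor T/4\rfloor\}$ and $B=T-1-2A$. Identify the nodes $1,\dots,T+1$, in increasing order, with the following integers.

- The *outer* nodes are $\pm(T^5-j)$ for $0\le j\le A$. They have *index* $j$ and weight $jT^7$.
- The *middle* nodes are $z=1,\dots,B$. They have index $A+1$ and weight $(A+1)T^7-2z^2$.

Let $w(u,v)$ be $(v-u)^2$ plus the weight of $v$. In (8) the right-hand side exceeds the left-hand side by $2(u'-u)(v'-v)\ge2$. Hence (8) remains true if any one cost is lowered by 1.

A schedule without middle nodes costs more than $3T^{10}$. Any other schedule costs $2T^{10}+T^7\iota+O(T^6)$, where $\iota=O(T^2)$ is the sum of its indices. Therefore, for $1\le j\le A$, an optimal schedule with $2j+2$ lots consists of the outer nodes with index at most $j$ and one middle node $z$. The part of its cost that involves $z$ is

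$$(T^5-j+z)^2+(T^5-j-z)^2-2z^2=2(T^5-j)^2 .$$

So every choice of $z$ is optimal. Lowering the cost of any of the $AB=\Omega(KT)$ lots $(-T^5+j,\,z)$ by 1 thus changes $W(2j+2)$.

If an algorithm makes at most $AB/10$ evaluations, then on the original instance one of these lots is evaluated with probability at most $1/10$. After lowering that cost, the algorithm still gives the original answer with probability at least $2/3-1/10>1/3$. This is a contradiction.

For the second statement take $K=T$. Add to the cost of each lot $\Lambda$ times the number of nodes that it skips. This preserves both the slack in (8) and the optimal schedules for each $k$, and for large $\Lambda$ it makes $W$ decreasing. Then $\mathrm{sc}(k)=C-W(k)$, with $C$ a large constant, is positive, concave and increasing, and every $k$ attains the minimum $C$. Lowering any of the $AB$ costs changes the minimum to $C-1$, so the same argument applies. □

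## 7. Summary and concluding remarks

We have shown that the general model with learning effects is solvable in $O(T^2)$ time, so speculative motives no longer add a logarithmic factor. We have also shown that the exponent 2 cannot be lowered for the model of Chand and Sethi, unless satisfiability of formulas of size $2^{o(n)}$ can be decided exponentially faster than by exhaustive search. Under the same assumption, the full trade-off between the number of set-ups and the holding cost requires almost quadratic time, although each single point of it takes almost linear time.

The two lower bounds have different scopes. Theorem 8 concerns ordinary linear costs and arbitrary algorithms, but it is conditional. Theorem 10 is unconditional, but it does not apply to algorithms that exploit the product form (1), as the geometric techniques of [18] do.

Our construction uses demands and holding costs that both vary over a polynomial range. We do not know whether ELSC with a stationary holding cost admits a strongly subquadratic algorithm.
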